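# FLOW-CAPACITY LOWER BOUNDS FOR KKT POINTS OF DAG-STRUCTURED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a Karush–Kuhn–Tucker (KKT) point of the hinge loss with weight decay $\lambda$, the squared weight norms of a bias-free ReLU network form a flow on its directed acyclic graph (DAG). We determine how much generalization this law can guarantee. For every DAG and every positive unit flow, we construct widths and data for which that flow is approximately attained by a local minimum that memorizes random labels. Consequently one graph parameter, the *flow capacity*, gives the best width-free constant $C$ in a generalization bound $R\sqrt{C/n}$ valid at all KKT points, up to a factor linear in the longest path length $T$. Here $R$ is the input radius and $n$ the sample size. The largest capacity at depth $T$ is $\Theta_\lambda\big((1-e^{-\lambda})^{-T}\big)$. In particular, for every fixed $\lambda$, a densely connected network with $O(T)$ neurons can memorize exponentially many high-dimensional inputs of polynomially bounded norm at a local minimum. Finally, the longest path determines $C$ within $2^{O(T)}$, whereas for fixed rational $\lambda$ no polynomial-time algorithm does so within $2^{o(T)}$ (at a computable rate) unless FPT = W[1].

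## 1 INTRODUCTION

Norm-based generalization bounds measure a trained network by a product of layer norms (2; 3) or by a path norm (4; 5; 6). They give a guarantee before training only if the norms can be predicted. Weight decay offers such a prediction, because incoming and outgoing squared norms balance at its stationary points (7; 8; 9). On a DAG, balance is flow conservation, a viewpoint also used for gradient dynamics in (10).

The paper *Max-Total-Flow Generalization Bounds* (1) deduces that every KKT point satisfies $\|\theta\|^2\le (T+2)/\lambda$, where $T$ is the length of the longest path. It then proves a bound with training term $O(\sqrt{T/(\epsilon^2\lambda n)})$. The training loss in that bound is averaged over training sets, conditionally on weights perturbed at noise level $\epsilon$. The observed training loss is approached only as $\epsilon\to0$, where the bound diverges. The authors close by asking whether $T$ is related to generalization.

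We answer the worst-case form of this question for the observed training loss. There are three results.

- **The relevant graph parameter.** The flow capacity $\mathcal C(G,\lambda)$ is obtained by maximizing a path sum over unit flows. The best constant in a width-free bound for all KKT points lies between $\mathcal C/4$ and $16(T+2)\mathcal C$, for every DAG (Theorem 2 and Corollary 1).
- **The exact dependence on the longest path.** Capacity grows with base $1/\lambda$ on a chain. The largest base over all DAGs is exactly $1/(1-e^{-\lambda})$, which exceeds one however strong the weight decay is (Theorems 3 and 4).
- **A computational limit.** Unless FPT = W[1], no efficiently computable replacement for $T$ tracks the best constant within a factor subexponential in depth (Theorem 5).

The closest earlier lower bounds concern norm balls of chain networks and embed linear predictors in them (2; 3). That method does not show that a predictor is stationary for its own training sample, which is the main difficulty here. We make it stationary by adding a small mass of *anchor* points. Large signals cancel on these points, so their margins react strongly to changes in the weights and hold an arbitrary flow in place.

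Choosing data to turn prescribed weights into a local minimum has precedents, such as (11). Our proof also borrows the Markov-chain normalization of path weights (5) and the idea of recovering weights by comparing linear regions (12). The upper bound in Theorem 1 is a routine adaptation of peeling (3; 6).

Table 1: Bounds for inputs of Euclidean norm at most $R$. Absolute constants and confidence terms are omitted.

| Result | Architecture | Training loss | Gap | Direction |
|---|---|---|---|---|
| (1), Theorem 6 | every DAG | conditional average | $\sqrt{T/(\epsilon^2\lambda n)}$ | upper |
| (3) with Lemma 1 | chain | observed | $R\sqrt{T\lambda^{-T-2}/n}$ | upper |
| Theorem 1 | every DAG | observed | $R\sqrt{T\,\mathcal C(G,\lambda)/n}$ | upper |
| Corollary 1 | every DAG | observed | $R\sqrt{\mathcal C(G,\lambda)/n}$ | lower, on the constant |

The lower bounds are worst-case statements. We choose the widths, the distribution and the local minimum, and the input dimension grows polynomially with $n$. They limit guarantees that, like those of (1), assume only that training reaches a KKT point.

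## 2 PRELIMINARIES

We use the model of (1). The DAG $G=(\mathcal V,E)$ has one source $\mathsf s$ and one sink $\mathsf t$, and its longest path has $T\ge1$ edges. Each node holds finitely many scalar neurons. With $\sigma(z)=z_+=\max(z,0)$,

$$h_{\mathsf s}=\sigma(U^\top x),\qquad h_q=\sigma\Big(\sum_{(p,q)\in E}U_{pq}^\top h_p\Big),\qquad f_\theta(x)=\langle v,h_{\mathsf t}\rangle .$$

For an i.i.d. sample $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$, the objective is

$$J(\theta)=\hat{\mathcal L}(\theta)+\frac\lambda2\|\theta\|^2,\qquad \hat{\mathcal L}(\theta)=\frac1n\sum_i\big(1-y_if_\theta(x_i)\big)_+ .$$

The test error is $\mathcal L(\theta)=\Pr[yf_\theta(x)\le0]$. As in (1), KKT points refer to the lifted program. It has a slack variable for each hinge, and it replaces each equation $h=\sigma(z)$ by $h\ge0$, $h\ge z$, $h(h-z)=0$.

A *flow* is a map $F:E\to[0,\infty)$ conserved at interior nodes. Its value is the inflow of the sink, and a *unit flow* has value one.

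**Lemma 1** (the flow law of (1)). *At a KKT point, $F_{pq}=\lambda\|U_{pq}\|_F^2$ is a flow of value $\lambda\|U\|_F^2=\lambda\|v\|^2\le1$.*

Summing over source-to-sink paths $\gamma$, define

$$Z(F)=\sum_\gamma\prod_{e\in\gamma}\sqrt{F_e/\lambda},\qquad Z(G)=\max_{F\text{ unit flow}}Z(F),\qquad \mathcal C(G,\lambda)=\frac{Z(G)^2}{\lambda^2}.$$

We call $\mathcal C(G,\lambda)$ the *flow capacity*.

**Theorem 1.** *Suppose $\|x\|\le R$ almost surely. For any widths, with probability at least $1-\delta$, every KKT point satisfies*

$$\mathcal L(\theta)\le\hat{\mathcal L}(\theta)+4R\sqrt{\frac{(T+2)\,\mathcal C(G,\lambda)}{n}}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

(Both statements are proved in Appendix A.)

## 3 MAIN RESULTS

The central result is a converse to the flow law.

**Theorem 2.** *Fix $G$, $\lambda>0$, a unit flow $F$ positive on every edge, and $0<\eta\le 1/(6(T+2))$. There are widths and a number $n_0$ such that, for every $n\ge n_0$, some distribution in dimension $O(n^2/\eta)$ has the following properties.*

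1. *Its inputs satisfy $\|x\|^2\le n_0+(1-3\eta)^{-T-2}\lambda^2n/Z(F)^2$.*
2. *Every classifier has test error at least $(1-\eta)/2$.*
3. *With probability at least $1-\eta$, the objective $J$ has a local minimum that is a KKT point, has $\hat{\mathcal L}=0$, and satisfies $\big|\lambda\|U_{pq}\|_F^2-F_{pq}\big|\le5\eta$ on every edge.*

(Proved in Appendix B.)

All preactivations on the sample are nonzero at this local minimum. The result therefore does not depend on a convention for differentiating the ReLU at zero.

Let $C^*(G,\lambda)$ be the infimum of the constants $C$ with the following property. For all widths, dimensions, $R$, $n$ and distributions with $\|x\|\le R$, with probability at least $0.9$ every KKT point satisfies

$$\mathcal L(\theta)\le\hat{\mathcal L}(\theta)+R\sqrt{C/n}+2/\sqrt n .$$

**Corollary 1.** *For every $G$ and $\lambda>0$,*

$$\tfrac14\,\mathcal C(G,\lambda)\le C^*(G,\lambda)\le16(T+2)\,\mathcal C(G,\lambda).$$

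*Proof.* The upper bound is Theorem 1 with $\delta=0.1$. For the lower bound, apply an admissible $C$ to the distribution of Theorem 2. The two events intersect because $\eta\le1/18$. Letting $n\to\infty$ gives

$$\frac{1-\eta}2\le(1-3\eta)^{-(T+2)/2}\,\frac{\lambda\sqrt C}{Z(F)} .$$

Now let $\eta\to0$. Positive unit flows are dense among unit flows, since every edge lies on a source-to-sink path. □

### 3.1 THE EXACT DEPENDENCE ON THE LONGEST PATH

Let $K_T$ be the DAG on $\{0,\dots,T\}$ with all edges $p<q$. Put $\varrho=1-e^{-\lambda}$, so that $\sum_{j\ge1}\varrho^j/j=\lambda$.

**Lemma 2.** *Let $a_{pq}\ge0$ be weights on $K_T$ with $\lambda\sum_{p\le j<q}a_{pq}^2\le1$ for every $j$. Then $\sum_\gamma\prod_{e\in\gamma}a_e\le\varrho^{-T/2}$.*

(Proved in Appendix C.)

**Theorem 3.** *For every $\lambda>0$ and every DAG with longest path $T$,*

$$\lambda^{-T}\le\lambda^2\,\mathcal C(G,\lambda)\le(1-e^{-\lambda})^{-T}.$$

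*The chain attains the left side. The graph $K_T$ attains the right side up to a positive factor depending only on $\lambda$.*

*Proof.* Sending the whole flow along a longest path gives the left side. A chain has no other unit flow.

For the right side, group nodes into levels by their longest distance from $\mathsf s$. Let $a_{pq}$ be the Frobenius norm of the block of entries $\sqrt{F_e/\lambda}$ between levels $p$ and $q$. Let $Y_q$ be the vector of path sums from $\mathsf s$ to the nodes of level $q$. Then $\|Y_q\|\le\sum_{p<q}a_{pq}\|Y_p\|$. Each cut between levels carries flow one, so Lemma 2 gives $Z(F)\le\varrho^{-T/2}$.

For sharpness, $\mu_j=\varrho^j/(\lambda j)$ is a probability distribution on the positive integers. Put flow $\mu_j/j$ on every edge $(p,p+j)$ of $\mathbb Z$. This flow is conserved, and each cut carries $\sum_j\mu_j=1$. Contracting $(-\infty,0]$ and $[T,\infty)$ to single nodes gives a positive unit flow $F^{(T)}$ on $K_T$ with

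$$\sqrt{F^{(T)}_{pq}/\lambda}\ \ge\ \varrho^{-(q-p)/2}\mu_{q-p},\qquad F^{(T)}_{pq}\le\frac{\varrho^{q-p}}{\lambda(1-\varrho)^2}. \tag{1}$$

Let $r_l>0$ be the probability that a random walk from $0$ with step law $\mu$ visits $l$. The renewal theorem (13) gives $r_l\to1/\sum_jj\mu_j>0$, so $c_\lambda=\inf_lr_l>0$. By equation 1,

$$\text{the path sum of }F^{(T)}\text{ from }p\text{ to }T\text{ is at least }c_\lambda\,\varrho^{-(T-p)/2}. \tag{2}$$

Taking $p=0$ finishes the proof. □

On $K_T$, neither the network nor the inputs need to be exponentially large in width or norm.

**Theorem 4.** *For every $\lambda>0$ there are $c,C>0$ such that the following holds whenever*

$$R\ge(T+1)^C\qquad\text{and}\qquad (T+1)^C\le n\le c\,R^2(1-e^{-\lambda})^{-T}.$$

*There are a network on $K_T$ with $O(T)$ neurons and a distribution in dimension $O(Tn^2)$ with $\|x\|\le R$ for which, with probability at least $0.9$, some local minimum of $J$ is a KKT point with zero hinge loss and test error at least $0.47$.*

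(Proved in Appendix D.)

By Theorems 1 and 3, the upper limit on $n$ is optimal up to a factor $O_\lambda(T)$. Thus no bound of the form $\mathrm{poly}(T,R,1/\lambda)/\sqrt n$ holds at all KKT points for the observed training loss. This is consistent with Theorem 6 of (1), which concerns the conditional average.

### 3.2 HARDNESS OF COMPUTING THE BEST BOUND

For fixed $\lambda$, Corollary 1 and Theorem 3 show that $T$ determines $C^*$ within a factor $2^{O(T)}$. No efficient analysis of the graph can make this factor subexponential.

**Theorem 5.** *Fix a rational $\lambda>0$ and a computable, nondecreasing, unbounded function $\omega:\mathbb N\to\mathbb N$. Unless FPT = W[1], no polynomial-time algorithm approximates $C^*(G,\lambda)$ within a factor $2^{T/\omega(T)}$ for all DAGs $G$.*

(Proved in Appendix E.)

## 4 CONCLUDING REMARKS

Flow conservation controls the worst-case generalization of KKT points through the flow capacity. On densely connected graphs this capacity is exponential in depth for every $\lambda$, although the squared parameter norm is at most linear in depth.

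Three questions remain. Corollary 1 leaves a factor of order $T$. Theorem 4 uses a radius polynomial in $T$, and we have not proved the same growth rate at radius one. Finally, we treat only binary hinge loss, and we do not show that a standard initialization leads to the local minima we construct.

# SUPPLEMENTARY MATERIAL

## A PROOFS OF LEMMA 1 AND THEOREM 1

**Lemma 1.** Multiply the incoming weights and the activations of one node by $e^t$, and its outgoing weights by $e^{-t}$. Each constraint function is multiplied by a positive number. By feasibility and complementary slackness, all constraint terms of the Lagrangian vanish along this curve. Stationarity therefore equates the incoming and outgoing squared norms.

Stationarity in $v$ gives $\lambda\|v\|^2=\sum_i\beta_iy_if_\theta(x_i)$. Here $0\le\beta_i\le1/n$, and $\beta_i>0$ only if $y_if_\theta(x_i)\le1$. Hence $\lambda\|v\|^2\le1$. □

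**Theorem 1.** Let $\mathcal F_0=\{\langle u,\cdot\rangle:\|u\|\le1\}$, and let $\mathcal F_{l+1}$ be the convex hull of $\mathcal F_l\cup\sigma(\mathcal F_l)\cup-\sigma(\mathcal F_l)$. Put $Y_{\mathsf s}=\|U\|_F$ and $Y_q=\sum_p\|U_{pq}\|_FY_p$.

We claim that $\langle u,h_q\rangle\in Y_q\mathcal F_{l+1}$ whenever $\|u\|\le1$ and the longest path from $\mathsf s$ to $q$ has length $l$. For the source this follows from Cauchy–Schwarz. Otherwise, by induction, the $j$th preactivation of $q$ lies in $b_j\mathcal F_l$, where $b_j=\sum_p\|U_{pq}e_j\|Y_p$. Minkowski's inequality gives $\|b\|\le Y_q$, so $\sum_j|u_j|b_j\le Y_q$. This proves the claim. By Lemma 1, every KKT predictor lies in $\sqrt{\mathcal C}\,\mathcal F_{T+1}$.

For independent uniform signs $\epsilon_i$, let $X_l=\sup_{f\in\mathcal F_l}\sum_i\epsilon_if(x_i)$. The contraction principle (14, proof of Theorem 4.12) says that composing a class with $\sigma$ does not increase the expectation of a convex increasing function of this supremum. Hence $\mathbb Ee^{tX_{l+1}}\le3\,\mathbb Ee^{tX_l}$ for $t>0$. Bounded differences give $\mathbb Ee^{tX_0}\le\exp(tR\sqrt n+t^2nR^2/2)$. Applying Jensen's inequality and optimizing $t$,

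$$\mathbb EX_{T+1}\le R\sqrt n\,\big(1+\sqrt{2(T+1)\ln3}\big)\le2R\sqrt{n(T+2)} .$$

The standard margin bound (15, Theorem 5.8) states that, with probability $1-\delta$ and uniformly over a class, test error is at most the empirical ramp loss plus twice the Rademacher complexity plus $\sqrt{\ln(1/\delta)/(2n)}$. The ramp loss is at most the hinge loss. □

## B PROOF OF THEOREM 2

In this appendix $p,q,s,t,j$ denote scalar neurons. Put $\varphi=1-3\eta$, so that $\varphi^{T+2}\ge1/2$.

### B.1 The reference network

Each neuron receives a sign $\varsigma_p=\pm1$. Place one positive *main* neuron in every node, and call the one in the source $0$. Add six *spare* neurons to the sink, three of each sign.

Fix one parent for each non-source node, and process the nodes in reverse topological order. Give every neuron of the current non-source node six new *handles* in the chosen parent, three of each sign. The handles form disjoint trees. Their roots are the spare and non-source main neurons, and their leaves lie in the source.

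Let $\mathcal I$ be the set of source neurons and $m$ the total number of neurons. Each $s\in\mathcal I$ has its own *core* input coordinate $x_s$. Set

$$Q=1+\frac{3m^3}{\lambda Z(F)^2},\qquad \alpha=\frac{\min(1,\lambda)\,\eta^2}{7m^2Q}.$$

Define $\Phi$ on the edges between neurons, inputs and the output as follows.

- Put $\varphi F$ on the edges between main neurons, and $\varphi$ on the edge from the last main neuron to the output.
- For each $s\in\mathcal I$, add $\alpha$ along one path from $x_s$ to the output. This path enters $s$, climbs its tree if $s\ne0$, and then follows main neurons if it has not yet reached the sink.

Then $\Phi$ is conserved at every neuron except $0$, whose outflow exceeds its inflow by $\varphi$.

Give edge $(p,q)$ the weight $a_{pq}=\varsigma_p\varsigma_q\sqrt{\Phi_{pq}/\lambda}$, where inputs and the output have positive sign. All other weights of the architecture are zero, but they remain trainable.

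The *gain* $g_p$ is the sum of the weight products over all paths from $p$ to the output. Stars denote reference values. The gain $g_p^*$ has sign $\varsigma_p$, and

$$g_0^{*2}\ge\varphi^{T+1}Z(F)^2/\lambda,\qquad g_s^{*2}\le(m\alpha/\lambda)^2\ \text{ for each leaf }s\text{ of a spare tree}. \tag{3}$$

The second bound holds because the only nonzero path from such a leaf has at least two edges, each with flow at most $m\alpha\le\lambda$.

### B.2 Coordinates and activation patterns

Put $\kappa_s=\sqrt{\alpha/\lambda}\,|g_s^*|$ and $\xi_s=\kappa_sx_s$. For any weights whose gains have the signs $\varsigma_p$, define

$$P_{pq}=a_{pq}g_q/g_p,\qquad B_{js}=U_{js}g_s/\kappa_j\quad(j,s\in\mathcal I).$$

The non-sink rows of $P$ sum to one, and $v_t=g_t$ for sink neurons. These formulas can be inverted. Hence $(g,B,P)$ are smooth coordinates, with $P$ ranging over the affine space of matrices that are supported on the architecture and have these row sums. At the reference point $B=I$ and $P=P^*\ge0$. So $P^*$ describes a random walk that stops at the sink.

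Let $\zeta_p$ be $g_p$ times the preactivation of $p$. Call $p$ *open* if $\varsigma_p\zeta_p>0$ and *closed* if $\varsigma_p\zeta_p<0$. Then

$$\zeta_s=(B^\top\xi)_s,\qquad \zeta_q=\sum_{p\text{ open}}\zeta_pP_{pq},\qquad f=\sum_{t\text{ open, in the sink}}\zeta_t .$$

In particular, $f$ does not depend on $g$. If the set $D$ is closed and all other neurons are open, then

$$f=\langle c_D,\xi\rangle,\qquad c_D=B\pi_D,$$

where $\pi_D(s)$ is the total $P$-weight of the paths from $s$ to the sink that avoid $D$.

For the rest of B.2 take $(B,P)=(I,P^*)$. Within one pattern, each $\zeta_p$ is a linear form in the source values with coefficients in $[0,1]$. A change of the source values with $\ell_1$ norm below $\min_p|\zeta_p|$ therefore preserves the pattern.

**Patterns with $|D|\le2$.** There is an input $\xi^D$ with closed set $D$, with $f=0$, with all $|\zeta_p|\ge1$, and with entries bounded by a constant times $m$.

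To construct it, first give each main and spare neuron a value $\pm1$ of the required sign. An open spare of each sign exists, so enlarging one of them makes $f=0$. Next descend the trees. Once $\zeta_q$ is prescribed, give its handles values $\pm1$ of the required signs. Handle edges have $P^*=1$, and an open handle of each sign exists, so enlarging one of them produces the prescribed $\zeta_q$. Magnitudes grow by a bounded amount per generation, apart from a contribution of at most $m$ from main parents. The values at the source are $\xi^D$.

At least four spare trees avoid $D$. Fix a leaf $j_D$ of one of them. Then $c_D(j_D)=1$.

**The pattern for noise points.** Let $D_0$ be the set of handles of main neurons. With $D_0$ closed and all other neurons open, each main value is a positive multiple of $\zeta_0$, because $F>0$. Start from $\zeta_0=1$, choose the spare and handle values as above, and double everything. This gives an input $\xi^0$ with closed set $D_0$, with $f=0$ and $\zeta_0=2$, and with $|\zeta_p|\ge2$ at all non-main neurons.

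Write $\pi=\pi_{D_0}$. At $P^*$ it equals one at neuron $0$ and at the leaves of spare trees, and zero elsewhere.

**Convention.** Let $K$ be the largest of $m$, $1/\alpha$, the numbers $1/\kappa_s$, and the ratios $\Phi_{pq}/P^*_{pq}$ over nonzero edges between neurons. In B.3–B.6, $O(\cdot)$ is entrywise and hides a factor bounded by an absolute power of $K$.

### B.3 Two closed neurons determine the network

**Lemma 3.** *Let $(\dot B,\dot P)$ be a tangent direction at $(I,P^*)$, and let dots denote derivatives along it. For $|D|\le2$ put*

$$\tau_D=\dot c_D(j_D),\qquad \tau=\tau_\emptyset,\qquad \varepsilon=\max_{|D|\le2}\|\dot c_D-\tau_Dc_D\|_\infty .$$

*Then $\tau_D=\tau+O(\varepsilon)$, $\dot B=\tau I+O(\varepsilon)$ and $\dot P=O(\varepsilon)$.*

*Proof.* Let $N=(I-P)^{-1}$ be the matrix of path sums, and put $z_p=B\,(N_{sp})_{s\in\mathcal I}$. The paths from any neuron to the sink have total $P$-weight one. Splitting paths at $p$ gives, identically in $(B,P)$,

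$$c_\emptyset-c_{\{p\}}=z_p,\qquad c_{\{q\}}-c_{\{p,q\}}=(1-N_{pq})\,z_p . \tag{4}$$

The second identity holds for $p\ne q$ whenever the architecture has no path from $q$ to $p$. Its derivative is

$$\dot c_{\{q\}}-\dot c_{\{p,q\}}=(1-N_{pq})\dot z_p-\dot N_{pq}z_p . \tag{5}$$

*Single neurons.* Given $p$, take a spare tree avoiding $p$, with root $q$ and a leaf $j$. At the reference point,

$$N_{pq}=z_p(j)=c_{\{q\}}(j)=c_{\{p,q\}}(j)=0 .$$

Equation 5 at coordinate $j$ gives $\dot z_p(j)=O(\varepsilon)$. Since $c_\emptyset(j)=c_{\{p\}}(j)=1$, equation 4 gives $\tau_{\{p\}}=\tau+O(\varepsilon)$. It follows that

$$\dot z_p=\tau z_p+O(\varepsilon).$$

For $p\in\mathcal I$, the vector $z_p$ is column $p$ of $B$. Hence $\dot B=\tau I+O(\varepsilon)$.

*Pairs.* Order a pair $p,q$ so that equation 5 applies. At $j=j_{\{p,q\}}$ we have $c_{\{q\}}(j)=c_{\{p,q\}}(j)=1$ and $z_p(j)=0$. Thus $\tau_{\{p,q\}}=\tau+O(\varepsilon)$.

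Substituting these estimates into equation 5 and using equation 4 leaves $\dot N_{pq}z_p=O(\varepsilon)$. Some coordinate of $z_p$ equals one: that of $p$ itself if $p\in\mathcal I$, and otherwise that of a leaf below $p$. So $\dot N_{pq}=O(\varepsilon)$. The remaining entries of $N$ are constant. Finally, $\dot P=(I-P^*)\dot N(I-P^*)=O(\varepsilon)$. □

### B.4 The distribution

Let $M\ge1$ be chosen in B.6. Add $d'=\lceil n^2/\eta\rceil$ *noise* coordinates to the input, and put

$$\rho^2=\frac{\lambda(1-\eta)n}{\varphi\, g_0^{*2}}\le\frac{\lambda^2n}{\varphi^{T+2}Z(F)^2}.$$

**Anchors.** With probability $\eta$, draw a uniform index $(D,s,\iota,y)$, where $|D|\le2$, $s\in\mathcal I$ and $\iota,y\in\{\pm1\}$. The label is $y$, the noise coordinates are zero, and

$$\xi=4M\xi^D+\iota M\big(e_s-c_D(s)e_{j_D}\big)+y\,e_{j_D}.$$

Here $c_D$ takes its reference value. The last two terms have $\ell_1$ norm at most $2M+1<4M$. So at $(I,P^*)$ this anchor has closed set $D$ and margin exactly one. Let $n_A=O(1)$ be the number of indices, and put $\mu=\eta/(2n_A)$.

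**Noise points.** With probability $1-\eta$, the core part is $\xi^0$. One uniformly chosen noise coordinate equals $\rho$ and the others are zero. The label is an independent uniform sign.

The independent labels give property 2. Let $n'$ be the number of noise points in the sample. We work on the event that

- their noise coordinates are distinct;
- every anchor index has empirical frequency at least $\mu$;
- the ratio $\nu=n'/((1-\eta)n)$ satisfies $|\nu-1|\le\alpha^2$.

The first condition fails with probability at most $\eta/2$. By Chebyshev's inequality and a union bound, the other two together fail with probability at most $\eta/2$ once $n$ exceeds an absolute power of $K$.

### B.5 Fitting the noise and balancing the gains

Write $g_p=g_p^*e^{u_p/2}$, and define

$$b=\langle\xi^0,B\pi\rangle,\qquad \gamma=(g_s\pi(s))_{s\in\mathcal I},\qquad \Gamma=\|\gamma\|.$$

Let $W_i$ be the row of $U$ belonging to the noise coordinate of point $i$. While the closed set is $D_0$, the output on this point is $b+\rho\langle\gamma,W_i\rangle$. Consider the convex function

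$$W\mapsto\frac1n\big(1-y_ib-y_i\rho\langle\gamma,W\rangle\big)_++\frac\lambda2\|W\|^2 .$$

If $0<\lambda(1-y_ib)/(\rho^2\Gamma^2)<1/n$, the subgradient condition shows that its minimizer and minimum are

$$W_i=\frac{(y_i-b)\gamma}{\rho\Gamma^2},\qquad \frac{\lambda(1-y_ib)^2}{2\rho^2\Gamma^2}. \tag{6}$$

At $(I,P^*)$ with $\|u\|_\infty\le\eta$, we have $b=0$ and

$$\frac{n\lambda}{\rho^2\Gamma^2}\le\frac{\varphi e^\eta}{1-\eta}<1 .$$

So the condition holds there and nearby. There the row in equation 6 produces margin one, and it shifts the source values by $y_ig_s^2\pi(s)/\Gamma^2$, a vector of $\ell_1$ norm one. Thus $\zeta_0\ge1$, every non-main neuron keeps its sign, and the closed set is still $D_0$.

Let $\theta_{\rm core}$ denote all weights except the noise rows, and define the smooth function

$$\Psi(u,B,P)=\frac\lambda2\|\theta_{\rm core}\|^2+\sum_{i\text{ noise}}\frac{\lambda(1-y_ib)^2}{2\rho^2\Gamma^2}.$$

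We claim that $\Psi(\cdot,I,P^*)$ attains its minimum over the cube $\|u\|_\infty\le\eta$ at an interior point $u^\circ$.

Add to $\Phi$ an edge from the input to neuron $0$ carrying $\varphi$. Now $\Phi$ is conserved at every neuron. Set $u=0$ at the inputs and the output, and put $\Psi_0(u)=\sum_{(p,q)}\Phi_{pq}e^{u_p-u_q}$.

The function $2\Psi(u,I,P^*)$ is obtained from $\Psi_0$ by replacing the term $\varphi e^{-u_0}$, which is at most one, with $\nu\varphi e^{-u_0}/(1+\chi)$. By equation 3,

$$0\le\chi=\sum_{s\text{ spare leaf}}\frac{g_s^2}{g_0^2}\le\frac{3m^3\alpha^2}{\lambda Z(F)^2}.$$

Hence $|2\Psi-\Psi_0|\le\alpha^2Q$ on the cube.

Conservation gives $\sum\Phi_{pq}(u_p-u_q)=0$. Since $e^d-1-d\ge d^2/3$ for $|d|\le1$,

$$\Psi_0(u)-\Psi_0(0)\ge\frac13\sum\Phi_{pq}(u_p-u_q)^2 .$$

Every neuron is joined to the output by at most $m$ edges, each with flow at least $\alpha$. On the boundary of the cube, the right side is therefore at least $\alpha\eta^2/(3m^2)>2\alpha^2Q$. This proves the claim.

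Define $\theta^\circ$ by the coordinates $(u^\circ,I,P^*)$, the rows in equation 6, and zero rows for unused noise coordinates. Every sample has margin one, and every preactivation on the sample is nonzero.

The flow of $\theta^\circ$ on an edge $e$ of $G$ lies between $e^{-2\eta}\varphi F_e$ and $e^{2\eta}(\varphi F_e+m\alpha)$. It is therefore within $5\eta$ of $F_e$.

### B.6 Local minimality and the KKT conditions

Let $A(B,P)$ be the contribution of the anchors to $\hat{\mathcal L}$. All sample patterns are constant near $\theta^\circ$. By equation 6, near $\theta^\circ$,

$$J(\theta)\ge A(B,P)+\Psi(u,B,P),\quad\text{with equality at }\theta^\circ . \tag{7}$$

Fix a direction $\Delta=(\dot B,\dot P)\ne0$, and let $\tau,\varepsilon$ be as in Lemma 3. By that lemma they are not both zero. Let $A'$ and $\Psi'$ be the one-sided derivatives along $\Delta$ at $(u^\circ,I,P^*)$.

*The smooth part.* Lemma 3 gives $\dot\pi=O(\varepsilon)$, since all path sums at $P^*$ lie in $[0,1]$. Therefore

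$$\dot b=\tau b+O(\varepsilon)=O(\varepsilon),\qquad (\Gamma^2)^{\boldsymbol\cdot}=2\sum_sg_s^2\pi(s)\dot\pi(s)=\Gamma^2\,O(\varepsilon).$$

As $n\lambda/(\rho^2\Gamma^2)<1$, the noise term of $\Psi$ has derivative $O(\varepsilon)$. In the penalty, zero weights contribute nothing. A nonzero edge between neurons contributes $\Phi_{pq}e^{u^\circ_p-u^\circ_q}\dot P_{pq}/P^*_{pq}=O(\varepsilon)$. The core input edge of $s$ contributes $\alpha e^{-u^\circ_s}\dot B_{ss}$. Hence

$$\Psi'=\psi\tau+O(\varepsilon),\qquad \psi=\alpha\sum_{s\in\mathcal I}e^{-u_s^\circ}\in[\alpha,\eta/8]. \tag{8}$$

*The anchors.* The margin of anchor $(D,s,\iota,y)$ has derivative

$$\tau_D+yM\Big(4\langle\dot c_D,\xi^D\rangle+\iota\big(\dot c_D(s)-\tau_Dc_D(s)\big)\Big).$$

Since all margins equal one, $A'$ is at least $\mu$ times the sum of the negative parts of these derivatives. We bound this sum in two ways. Summing over all indices cancels the terms containing $y$. Alternatively, keep only a pair $(D,s)$ attaining $\varepsilon$, with the least favorable $\iota$ and $y$. With Lemma 3, these give

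$$A'\ge\frac\eta2(-\tau)_+-O(\varepsilon),\qquad A'\ge\mu(M\varepsilon-\tau)-O(\varepsilon). \tag{9}$$

Combine the two bounds with weights $1/2$ and $\alpha/2$, using $A'\ge0$, and add equation 8:

$$A'+\Psi'\ge\frac\eta4(-\tau)_++\Big(\psi-\frac{\alpha\mu}2\Big)\tau+\Big(\frac{\alpha\mu M}2-O(1)\Big)\varepsilon .$$

The hidden factor does not depend on $M$ or $n$. Choose $M$ to be an absolute power of $K$ that makes the last coefficient at least one. Since $\alpha/2\le\psi-\alpha\mu/2\le\eta/8$, we obtain

$$A'+\Psi'\ge\frac\alpha2|\tau|+\varepsilon>0 .$$

By compactness of the unit sphere, $A'+\Psi'\ge c\|\Delta\|$ for some $c>0$.

Now $A$ does not depend on $u$ and is a sum of hinges of smooth functions, while $\Psi$ is smooth. Thus, for $(B,P)=(I,P^*)+\Delta$ and $(u,\Delta)\to(u^\circ,0)$,

$$A(B,P)+\Psi(u,B,P)\ge\Psi(u,I,P^*)+c\|\Delta\|-o(\|\Delta\|)\ge\Psi(u^\circ,I,P^*).$$

By equation 7, $\theta^\circ$ is a local minimum of $J$.

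The outputs are smooth near $\theta^\circ$, so local minimality gives $\lambda\theta^\circ=\sum_i\beta_iy_i\nabla f_{\theta^\circ}(x_i)$ with $\beta_i\in[0,1/n]$. In the lifted program, the equation $h(h-z)=0$ has derivative $2h-z=|z|\ne0$ in its own activation. The Jacobian of these equations in the activations is therefore triangular and invertible.

Give the ReLU inequalities zero multipliers, and give the hinge constraints the multipliers $\beta_i$ and $1/n-\beta_i$. Solve for the equality multipliers that make the Lagrangian stationary in the activations. By the chain rule it is then stationary in the weights. So $\theta^\circ$ is a KKT point, which proves property 3.

The core part of every input has norm $O(1)$, and the noise part has norm at most $\rho$. Taking $n_0$ to be a sufficiently large absolute power of $K$ gives property 1. □

## C PROOF OF LEMMA 2

We first prove an inequality for harmonic numbers $H_k=\sum_{j\le k}1/j$.

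**Lemma 4.** *For $w_0,\dots,w_T>0$, put $\Delta_{pq}=\frac12w_p+\sum_{p<j<q}w_j+\frac12w_q$. For every integer $k\ge1$,*

$$\sum_{0<q-p\le k}\frac{w_pw_q}{\Delta_{pq}}\le H_k\sum_pw_p .$$

*Proof.* For $t>0$, put

$$b_p=1-e^{-tw_p},\qquad \psi_p=\frac{w_pe^{-tw_p/2}}{b_p},\qquad E_{pq}=b_pb_q\prod_{p<j<q}(1-b_j).$$

Then

$$\frac{w_pw_q}{\Delta_{pq}}=\int_0^\infty\psi_p\psi_qE_{pq}\,dt\le\frac12\int_0^\infty(\psi_p^2+\psi_q^2)E_{pq}\,dt .$$

Let $S_p=\sum_{p<j\le p+k}w_j$, with indices restricted to $\{0,\dots,T\}$. Summing $E_{pq}$ over $p<q\le p+k$ telescopes to $b_p(1-e^{-tS_p})$. Hence

$$\sum_{p<q\le p+k}\int_0^\infty\psi_p^2E_{pq}\,dt=w_p\,H\!\Big(\frac{S_p}{w_p}\Big),\qquad H(y)=\int_0^\infty\frac{1-e^{-uy}}{e^u-1}\,du .$$

The function $H$ is increasing and concave, and $H(k)=H_k$. Since $\sum_pS_p\le k\sum_pw_p$, Jensen's inequality gives $\sum_pw_pH(S_p/w_p)\le H_k\sum_pw_p$. Reversing the indices gives the same bound for the terms with $\psi_q^2$. □

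Multiply Lemma 4 by $(1-\varrho)\varrho^k$ and sum over $k\ge1$. Since $\sum_j\varrho^j/j=\lambda$,

$$\sum_{p<q}\varrho^{q-p}\frac{w_pw_q}{\Delta_{pq}}\le\lambda\sum_pw_p .$$

Also $\Delta_{pq}=\sum_{p\le j<q}(w_j+w_{j+1})/2$, so the cut condition gives

$$\sum_{p<q}a_{pq}^2\Delta_{pq}\le\frac1\lambda\sum_pw_p .$$

Take $w_p=y_p^2$ and apply Cauchy–Schwarz. By continuity, for all $y\ge0$,

$$\sum_{p<q}a_{pq}\,\varrho^{(q-p)/2}\,y_py_q\le\sum_py_p^2 . \tag{10}$$

Let $Y_q$ be the path sum from $0$ to $q$, so that $Y_0=1$ and $Y_q=\sum_{p<q}a_{pq}Y_p$. For $0<\vartheta<1$, put $y_q=(\vartheta\sqrt\varrho)^qY_q$. By equation 10,

$$\sum_qy_q^2=1+\sum_{p<q}a_{pq}(\vartheta\sqrt\varrho)^{q-p}y_py_q\le1+\vartheta\sum_qy_q^2 .$$

Therefore $(\vartheta\sqrt\varrho)^TY_T\le(1-\vartheta)^{-1/2}$.

The tensor-power trick removes the remaining factor. Place $r$ copies of the weighted graph in series. The cut condition still holds, the length is $rT$, and the path sum is $Y_T^r$. Hence $(\vartheta\sqrt\varrho)^TY_T\le(1-\vartheta)^{-1/(2r)}$. Let $r\to\infty$ and then $\vartheta\to1$. □

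## D PROOF OF THEOREM 4

Apply Appendix B to $K_T$ with the flow $F^{(T)}$ and $\eta=1/(6(T+2))$. Choose the source as the parent of every node, so that $m=7T+43$. Route the $\alpha$-paths along consecutive main neurons. We check that the number $K$ of B.2 is polynomial in $T$. All constants below depend only on $\lambda$.

By equation 2, $Z(F^{(T)})\ge c_\lambda\varrho^{-T/2}\ge c_\lambda$. So $1/\alpha$ is polynomial in $T$.

The main edges carry at least $\varphi F^{(T)}$, and their total across any cut is at most $\varphi+m\alpha\le1$. Equation 2 and Lemma 2 show that the main neuron of node $p$ has gain $g_p^*=\Theta(\varrho^{-(T-p)/2})$.

By equation 1, the weight of a main edge is $a_{pq}=O(\varrho^{(q-p)/2})$. For consecutive nodes this follows instead from $a_{pq}\le\lambda^{-1/2}$. Hence, on main edges,

$$\Phi_{pq}/P^*_{pq}=\lambda a_{pq}\,g_p^*/g_q^*=O(1).$$

On handle edges, $P^*_{pq}=1$ and $\Phi_{pq}\le1$.

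A handle $s$ of $q$ has $\kappa_s=(\alpha/\lambda)|g_q^*|$. The gain $|g_q^*|$ is bounded below by a constant if $q$ is main, and by $\sqrt{\alpha/\lambda}$ if $q$ is spare. Also $\kappa_0=\sqrt{\alpha/\lambda}\,g_0^*$. So every $1/\kappa_s$ is polynomial in $T$.

Thus $K$ and $n_0$ are polynomial in $T$. Theorem 2 gives

$$\|x\|^2\le n_0+2\lambda^2c_\lambda^{-2}\varrho^Tn\le R^2$$

for suitable $c$ and $C$. Since $\eta\le1/18$, the probability exceeds $0.9$ and the test error exceeds $0.47$. □

## E PROOF OF THEOREM 5

In Multicolored Clique, a graph is given with its vertices partitioned into nonempty independent classes. The question is whether some clique meets every class. This problem is W[1]-hard when parameterized by the number of classes (16).

Call the classes $V_1,\dots,V_{k-1}$. Theorem 3 gives $Z(K_k)\to\infty$, so $Z(K_k)>Z(K_{k-1})$ for infinitely many $k$. These numbers are algebraic and can be computed from $k$ by quantifier elimination over the reals. By adding singleton classes adjacent to all other vertices, we may assume that $Z(K_k)>Z(K_{k-1})$.

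Add $V_0=\{\mathsf s\}$ and $V_k=\{\mathsf t\}$, both adjacent to all other vertices. Direct every edge toward the larger class index, and call the resulting DAG $G$. If the clique exists, then $G$ contains $K_k$, so $Z(G)\ge Z(K_k)$.

**Every maximizing flow on $K_k$ is positive.** If a node carried no flow, we would have $Z(K_k)\le Z(K_{k-1})$. So every node lies on a source-to-sink path of positive flow.

Suppose that $F_e=0$. Then some path $\gamma$ through $e$ has positive flow on all its other edges. For some $c>0$ and all small $t>0$,

$$Z\big((1-t)F+t\mathbf 1_\gamma\big)\ge(1-t)^{k/2}Z(F)+c\sqrt t>Z(F),$$

a contradiction.

Let $Z'_k$ be the largest path sum obtained from a unit flow on $K_k$ by multiplying one weight $\sqrt{F_e/\lambda}$ by $\sqrt{1-k^{-2}}$. This maximum is attained, so positivity of the maximizers gives $Z_k'<Z(K_k)$. The number $Z'_k$ is also algebraic and computable from $k$.

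**Without a clique, $Z(G)\le Z'_k$.** Let $F$ be a unit flow on $G$. Let $A_{pq}$ be the block of entries $\sqrt{F_e/\lambda}$ between $V_p$ and $V_q$, and put $a_{pq}=\|A_{pq}\|_F$. Then $(\lambda a_{pq}^2)$ is a unit flow on $K_k$.

Write the vector of path sums from $\mathsf s$ to $V_q$ as $Y_qw_q$, where $Y_q\ge0$ and $w_q$ is a nonnegative unit vector. By Cauchy–Schwarz,

$$Y_q=\sum_{p<q}Y_p\,w_p^\top A_{pq}w_q\le\sum_{p<q}Y_p\,a_{pq}\sqrt{d_{pq}},\qquad d_{pq}=\sum_{(i,j)\in E\cap(V_p\times V_q)}w_p(i)^2w_q(j)^2\le1 .$$

Choose one vertex from each class independently, with probabilities $w_p(i)^2$. Then $d_{pq}$ is the probability that the choices from $V_p$ and $V_q$ are adjacent. Some pair is always nonadjacent, so $\sum_{p<q}(1-d_{pq})\ge1$. There are at most $k^2$ pairs, so some $d_{pq}\le1-k^{-2}$. Hence $Z(F)=Y_k\le Z'_k$.

**Amplification.** Let $G_r$ consist of $r$ copies of $G$ in series, with each sink identified with the next source. Then $Z(G_r)=Z(G)^r$, and its longest path has length between $r$ and $rk$. By Corollary 1,

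$$C^*(G_r,\lambda)\ge\frac{Z(K_k)^{2r}}{4\lambda^2}\quad\text{if the clique exists},$$

$$C^*(G_r,\lambda)\le\frac{16(rk+2)(Z'_k)^{2r}}{\lambda^2}\quad\text{otherwise}.$$

Since $\omega$ is unbounded, we can compute $r$ from $k$ alone such that

$$\big(Z(K_k)/Z_k'\big)^{2r}>64(rk+2)\,4^{rk/\omega(r)} .$$

An approximation within $2^{T/\omega(T)}$ then separates the two cases. A polynomial-time approximation would thus solve Multicolored Clique in time $h(k)\,|\mathcal V|^{O(1)}$ for a computable function $h$, giving FPT = W[1]. □
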